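\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\N}{\mathcal N}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\Ev}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Mar}{\operatorname{Mar}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Derandomizing the Multilinear Relaxation:\\ Deterministic Submodular Maximization for All Down-Closed Polytopes and Monotone Contention Resolution Schemes}
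\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard general method for constrained submodular maximization optimizes the multilinear extension over a polytope and then rounds with a contention resolution scheme. Both steps query the objective on random sets. Deterministic algorithms with the optimal ratio for non-monotone objectives have been known only for matroids and for a constant number of knapsacks. We derandomize both steps in general. First, over every solvable down-closed polytope, a deterministic polynomial-time algorithm with only a value oracle for the set function maximizes the multilinear extension within a factor $\chi-\eps$. Here $\chi\in(0.464,0.471)$ is the optimal ratio for randomized algorithms. For monotone functions the factor is $1-1/e-\eps$. Second, the output can be rounded deterministically, with polynomially many value queries, so as to match any monotone contention resolution scheme up to $\eps$. The rounding takes polynomial time whenever the scheme has an efficient pessimistic estimator. This gives deterministic polynomial-time algorithms with ratio $\chi-\eps$ for arbitrarily many wide packing constraints, and with ratio $\Omega(k^{-1/\lfloor W\rfloor})$ for $k$-column-sparse packing constraints of width $W$.
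\end{abstract}

\section{Introduction}

A function $f:2^{\N}\to\R_{\ge0}$ on a ground set of $n$ elements is \emph{submodular} if
\[
f(S)+f(T)\ge f(S\cup T)+f(S\cap T)\qquad\text{for all }S,T\subseteq\N .
\]
Maximizing such a function under constraints, given an oracle for its values, generalizes coverage, cut and allocation problems.

Greedy algorithms handle the simplest constraints~\cite{NWF78}. The most general method uses the \emph{multilinear extension} $\bar F(x)=\E f(R(x))$, where $R(x)$ contains each element $u$ independently with probability $x_u$. One first maximizes $\bar F$ approximately over a polytope that relaxes the constraint~\cite{CCPV11,FNS11}. One then samples $R(x)$ and makes it feasible with a \emph{contention resolution scheme}, as developed by Chekuri, Vondr\'ak and Zenklusen~\cite{CVZ14}. The first step is now well understood. Its optimal ratio is $1-1/e$ for monotone functions~\cite{NW78,CCPV11}. For general functions, following Aggarwal and Lu~\cite{AL26} and Aggarwal and Du~\cite{AD26}, Chen, Gao, Lin, Sun and Zhang~\cite{CGL27} identified the optimal ratio as a constant $\chi\in(0.464,0.471)$. Their algorithm for general polytopes uses values and gradients of $\bar F$, which are obtained from $f$ by sampling.

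Whether this randomness is needed is a long-standing question~\cite{BF16,BF25}. Standard complexity assumptions do not answer it, because $f$ is a black box. Progress has come one constraint at a time. Buchbinder and Feldman treated the unconstrained problem~\cite{BF16} and monotone functions over a matroid~\cite{BF24}. Azar and Gamzu~\cite{AG12} treated monotone functions under packing constraints. Buchbinder and Feldman~\cite{BF25} then introduced the \emph{extended multilinear extension} (EME), which has a coordinate for every subset of $\N$ and is easy to evaluate on vectors of constant support. With it, Chen, Gao, Lin, Sun and Zhang~\cite{CGL26} obtained the ratios $0.385-\eps$ for a matroid and $1/e-\eps$ for a knapsack. The matroid ratio was raised to $0.401$ in~\cite{CLSZ26}. Finally, \cite{CGL27} reached $\chi-\eps$ for a matroid and, by a reduction to partition matroids, for a constant number of knapsacks.

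These results rely on exchange properties or on density orderings. As~\cite{CGL26} explains, the obstacle to going further is that both the optimization and the rounding must keep the support constant. That paper asks whether the EME can derandomize continuous methods under other constraints. We study the general form of the question:

\begin{quote}
\emph{Can the multilinear relaxation and contention resolution be derandomized without any assumption on the structure of the constraint?}
\end{quote}

\paragraph{Our Contribution.}
We show that they can, with an arbitrarily small loss. We use two standard notions.
\begin{itemize}
\item \textbf{Polytopes.} A polytope $P\subseteq[0,1]^{\N}$ is \emph{down-closed} if $0\le z\le x\in P$ implies $z\in P$. It is \emph{solvable} if linear functions can be maximized over it efficiently. We write $\OPT=\max_{x\in P}\bar F(x)$. It \emph{relaxes} a down-closed family $\I\subseteq2^{\N}$ if $\one_S\in P$ for all $S\in\I$. In that case $\OPT\ge\max_{S\in\I}f(S)$.
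\item \textbf{Contention resolution.} A \emph{$(b,c)$-balanced scheme} assigns to each $x\in bP$ and $A\subseteq\N$ a random set $\pi_x(A)\subseteq A$ in $\I$, such that $\Pr[u\in\pi_x(R(x))\mid u\in R(x)]\ge c$ whenever $x_u>0$. It is \emph{monotone} if $\Pr[u\in\pi_x(A)]\ge\Pr[u\in\pi_x(B)]$ for $u\in A\subseteq B$.
\end{itemize}

We give up constant support. Our EME vectors $y$ have polynomial support and constant \emph{mass} $\sum_Ty_T$. The EME value $F(y)$ and the marginal vector $\Mar(y)$ are defined in Section~\ref{sec:pre}.

\begin{theorem}\label{thm:opt}
Let $f$ be a non-negative submodular function given by a value oracle, and let $P$ be a solvable down-closed polytope. For every fixed $\eps>0$, a deterministic polynomial-time algorithm returns a vector $y$ of mass $O_\eps(1)$ such that $x=\Mar(y)$ lies in $P$ and
\[
\bar F(x)\ge F(y)\ge(\chi-\eps)\,\OPT .
\]
If $f$ is monotone and $b\in(0,1]$ is fixed, one can obtain $x\in bP$ and $F(y)\ge(1-e^{-b}-\eps)\,\OPT$.
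\end{theorem}

Neither $\chi$ nor $1-1/e$ can be improved, even with randomization. To prove the theorem, we remove the constraint from the \textsc{Split} procedure of~\cite{BF25,CGL26}. Our version splits an arbitrary fractional point and also returns a price for every element. The polytope enters only through an outer ascent driven by these prices. This handles the small coordinates, for which~\cite{CGL27} needs matroid local search. For the large coordinates, and for the link to $\chi$, we follow ideas of Adamczyk, Ueltzen and Vondr\'ak~\cite{AUV26} and of~\cite{CGL27}. We prove the versions that we need.

\begin{theorem}\label{thm:crs}
Suppose in addition that $P$ relaxes a down-closed family $\I$ and has a monotone $(b,c)$-balanced contention resolution scheme. For every fixed $\eps>0$, a deterministic algorithm with polynomially many value queries returns $S\in\I$ with
\[
f(S)\ge b\,(c\chi-\eps)\,\OPT .
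\]
For monotone $f$ and fixed $b$, one can obtain $f(S)\ge(c(1-e^{-b})-\eps)\,\OPT$. The algorithm runs in polynomial time if the scheme has an efficient estimator (Definition~\ref{def:est}).
\end{theorem}

These are the guarantees of the randomized framework of~\cite{CVZ14} when its first step is solved optimally. That framework uses the FKG inequality, which fails for general small sample spaces. We build a small sample space adaptively, as a union of constantly many independent sets, each of which is usually empty. For such unions an approximate FKG inequality always holds.

\begin{corollary}\label{cor:pack}
Let $\I=\{S:M\one_S\le\one\}$, where $M\in[0,1/W]^{m\times n}$, $W\ge1$, and every column has at most $k$ non-zero entries. The numbers $m,k,W$ are part of the input. There are deterministic polynomial-time algorithms for maximizing a non-negative submodular function over $\I$ with
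\begin{enumerate}
\item[(a)] ratio $\chi-O(\eps)$ if $W\ge\lceil2\eps^{-2}\ln(2k/\eps)\rceil$, for every fixed $\eps>0$;
\item[(b)] ratio $\Omega(k^{-1/\lfloor W\rfloor})$ for all $W\ge1$.
\end{enumerate}
For monotone functions the ratio in (a) is $1-1/e-O(\eps)$.
\end{corollary}

Part (a) is optimal, because the hard instances of~\cite{CGL27} are partition matroids with large capacities. Part (b) matches the randomized bound of Bansal, Korula, Nagarajan and Srinivasan~\cite{BKNS12}. The deterministic bounds of~\cite{AG12} require a monotone objective, and they depend on $m$ unless the matrix is binary.

\begin{table}[h]
\centering\small
\caption{Non-monotone submodular maximization with polynomially many value queries. Terms in $\eps$ are omitted.}
\medskip
\begin{tabular}{llll}
\hline
Constraint & Ratio & Type & Reference\\ \hline
Matroid; knapsack & $0.385$; $1/e$ & Deterministic & \cite{CGL26}\\
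Matroid; $O(1)$ knapsacks & $\chi$ & Deterministic & \cite{CGL27}\\ \hline
Any solvable down-closed polytope & $\chi$ & Sampled gradients & \cite{CGL27}\\
(fractional solution) & $\chi$ & Deterministic & Theorem~\ref{thm:opt}\\ \hline
Any monotone $(b,c)$-balanced scheme & $bc\chi$ & Random & \cite{CVZ14,CGL27}\\
 & $bc\chi$ & Deterministic & Theorem~\ref{thm:crs}\\ \hline
Any number of wide packing constraints & $\chi$ & Deterministic & Corollary~\ref{cor:pack}\\ \hline
\end{tabular}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:pre} fixes notation and collects basic bounds. Section~\ref{sec:opt} treats the relaxation and proves Theorem~\ref{thm:opt}. Section~\ref{sec:crs} treats rounding and proves Theorem~\ref{thm:crs} and Corollary~\ref{cor:pack}. Section~\ref{sec:con} lists what remains open.

\section{Preliminary}\label{sec:pre}

We identify $\N$ with $\{1,\dots,n\}$ and write $S_{<u}=\{v\in S:v<u\}$, and similarly $S_{>u}$. We put $f(T\mid S)=f(S\cup T)-f(S)$, $g(S)=\sum_{u\in S}g_u$ for a vector $g$, and $a^\pm=\max\{\pm a,0\}$. The notation $\E[Z;\Ev]$ means $\E[Z\one_\Ev]$. A random object is \emph{explicit} if it is given as a list of outcomes with their probabilities. Arithmetic operations and oracle calls have unit cost. Constants that depend only on the fixed parameters are built into the algorithms.

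\paragraph{Polytope of Constraints.}
As in~\cite{CVZ14}, we assume that $\zeta\one_{\{u\}}\in P$ for all $u$ and a given $\zeta>0$. For a relaxation one has $\zeta=1$ after deleting the infeasible elements. \emph{Polynomial} means polynomial in $n/\zeta$ (in $n/(b\zeta)$ for Theorem~\ref{thm:crs}), with a degree that depends on the fixed parameters. The number $\Lambda=n\max_{|S|\le1}f(S)$ satisfies $\max f\le\Lambda\le(n/\zeta)\OPT$.

A smooth function on a box is \emph{DR} if all entries of its Hessian are non-positive. Its gradient is then non-increasing, and it is concave along directions whose entries have one sign. The function $\bar F$ is DR.

\begin{lemma}[Lemma 2.2 in~\cite{BFNS14}]\label{lem:sample}
Let $\phi$ be non-negative and submodular, and let the random set $X$ contain each element with probability at most $p$, not necessarily independently. Then $\E\phi(X)\ge(1-p)\phi(\emptyset)$.
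\end{lemma}

We apply this to $X\mapsto f(S\cup X)$ and to $X\mapsto f(S\setminus X)$. Put $V(x)=\max_{0\le z\le x}\bar F(z)$.

\begin{lemma}\label{lem:maj}
For every $x\in[0,1]^{\N}$ there is a vector $\ell\ge0$ with $\ip\ell x\le4V(x)$ and $f(S)\le2V(x)+\ell(S)$ for all $S$.
\end{lemma}
\begin{proof}
Let $z$ maximize $\bar F$ over $0\le z\le x/2$, and let $d=\nabla\bar F(z)$. Then $z_u=x_u/2$ if $d_u>0$, and $z_u=0$ if $d_u<0$. By concavity along $z$, we get $\ip{d^+}x=2\ip dz\le2V(x)$. Lemma~\ref{lem:sample} and concavity give $f(S)/2\le\bar F(z\vee\one_S)\le V(x)+d^+(S)$. Take $\ell=2d^+$.
\end{proof}

Let $x,o\in P$ and $C\ge1$. Applying the lemma at $(x+o)/2$ shows that, for every random set $X$,
\begin{equation}\label{eq:bound}
\Pr[u\in X]\le C(x_u+o_u)\ \text{ for all }u
\quad\Longrightarrow\quad
\E\max_{S\subseteq X}f(S)\le10\,C\cdot\OPT .
\end{equation}

\paragraph{Extended Multilinear Extension.}
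For $y\in[0,1]^{2^{\N}}$, let the random family $\J$ contain each $T\subseteq\N$ independently with probability $y_T$, and let $Y$ be the union of its members. Following~\cite{BF25}, put $F(y)=\E f(Y)$ and $\Mar_u(y)=\Pr[u\in Y]$. Then $\bar F(\Mar(y))\ge F(y)$~\cite[Lemma 3.4]{BF25}. We store $y$ by its non-zero entries. Its \emph{mass} is $\sum_Ty_T=\E|\J|$.

\begin{lemma}\label{lem:trunc}
Let $y$ have mass at most $K$, let $x=\Mar(y)$, and let $L\ge K/\eps$ be an integer. Then $\Pr[|\J|>L]\le\eps$ and $\Pr[u\in Y,\ |\J|>L]\le\eps x_u$. Consequently $\E[f(Y);|\J|>L]\le6\eps V(x)$.
\end{lemma}
\begin{proof}
The first bound is Markov's inequality. For the second, order the sets and condition on which is the first member of $\J$ that contains $u$. The expected number of other members is at most $K$, so Markov's inequality applies again. The last bound follows from Lemma~\ref{lem:maj}.
\end{proof}

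Thus, for constant mass, $F(y)$ can be approximated in polynomial time by enumerating the families with $|\J|\le L$.

It is convenient to describe such vectors by measures. A measure $\mu$ on $2^{\N}$ has \emph{mass} $K=\sum_T\mu(T)$ and \emph{load} $\sum_T\mu(T)\one_T$. Let $R_\mu$ be the union of $N$ independent draws from $\mu/K$, where $N$ is Poisson with mean $K$. This is the set $Y$ for $y_T=1-e^{-\mu(T)}$. The vector $y$ has mass at most $K$, and $\Mar(y)$ is at most the load. Rounding its entries down to inverse-polynomial precision changes $F(y)$ negligibly.

\paragraph{The Optimal Threshold.}
We use the definition in~\cite[Equation (1.1)]{CGL27}. Let $q\in(0,1)^k$ be rational. The \emph{imbalance} of a function $J(s,t)$ on $[0,1]^k\times[0,1]^k$ in pair $i$ is
\[
c_i(w)=(1-q_i)\,J_{s_i}(w,w)-q_i\,J_{t_i}(w,w),
\]
where subscripts on $J$ denote partial derivatives. A \emph{balanced test} is a rational polynomial $J$ that is positive on the cube, has negative Hessian entries there, and has zero imbalance. The constant $\chi$ is the infimum of $\max_{0\le w\le q}J(w,w)/J(\one,0)$ over all $k$, $q$ and balanced tests. It is proved in~\cite{CGL27} that any fixed ratio above $\chi$ requires exponentially many value queries, even for randomized algorithms on partition matroids. Matroid polytopes can be rounded without loss, so this also applies to maximizing $\bar F$.

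Subtracting $\sum_i(s_i-t_i)c_i(t)$ from $J$ makes its imbalance zero. We call this \emph{repairing} $J$. A smooth function can be approximated in $C^3$ by rational polynomials, which can then be repaired. Hence
\begin{equation}\label{eq:chi}
\chi\,J(\one,0)\le\max_{0\le w\le q}J(w,w)
\end{equation}
holds for every smooth positive $J$ with negative Hessian entries and zero imbalance.

\section{Down-Closed Polytopes}\label{sec:opt}

Throughout, $1/\eps$ is a sufficiently large integer. At a point $x\in P$, the algorithm finds either a good solution below $x$ or a direction that leads toward every optimum. Comparisons of this form are used in~\cite{AL26,AD26,CGL27}. Our task is to compute one deterministically from values of $f$, for an arbitrary $x$.

\begin{proposition}\label{prop:compare}
Given $x\in P$, a deterministic polynomial-time procedure \textsc{Compare} returns a list $\mathcal L$ of vectors $y$ of mass $O_\eps(1)$ with $\Mar(y)\le x$, and a vector $g$ with $\|g\|_\infty=O_\eps(\Lambda)$, such that
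\[
\chi\,\bar F(o)\le\max_{y\in\mathcal L}F(y)+\ip g{o-x}+O(\eps)\OPT\qquad\text{for all }o\in P .
\]
\end{proposition}

The main algorithm is projected ascent~\cite{Zin03}. In it, $G=O_\eps(\sqrt n\Lambda)$ is a bound on $\|g\|_2$, and $m$ is a polynomial number of steps.

\begin{algorithm}[H]
\caption{\textsc{Main}$(f,P,\eps)$}\label{alg:main}
$x^1\gets0$\;
\For{$j=1$ \KwTo $m$}{
$(\mathcal L^j,g^j)\gets\textsc{Compare}(x^j)$ and $z\gets x^j+g^j/(G\sqrt m)$\;
Find $x^{j+1}\in P$ with $\ip{z-x^{j+1}}{o-x^{j+1}}\le1/m$ for all $o\in P$\;
}
\Return the vector in $\bigcup_j\mathcal L^j$ of largest value, as estimated by Lemma~\ref{lem:trunc}\;
\end{algorithm}

\subsection{Fractional Split}

The next procedure distributes a fractional point over many sets. It never consults the constraint.

\begin{algorithm}[H]
\caption{\textsc{FractionalSplit}$(\psi,x,K,M)$}\label{alg:split}
$T_1,\dots,T_{KM}\gets\emptyset$\;
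\For{\rm each element $u$}{
$d_j\gets\psi(u\mid T_j)^+$ for all $j$, and $g_u\gets\frac1{KM}\sum_jd_j$\;
Among the $\lfloor Mx_u\rfloor$ indices with largest $d_j$, add $u$ to each $T_j$ with $d_j>0$\;
}
\Return $g$ and the measure $\mu'$ that puts weight $1/M$ on each $T_j$\;
\end{algorithm}

\begin{lemma}\label{lem:split}
Let $\psi$ be non-negative and submodular, and let $K,M$ be positive integers. Then $\mu'$ has mass $K$ and load at most $x$. With $\Delta'=\sum_T\mu'(T)\psi(T\mid\emptyset)$, we have
\[
\ip gx\le\Delta'+\frac{\|g\|_1}M
\qquad\text{and}\qquad
g(O)\ge\psi(O\mid\emptyset)-\frac{\psi(O)+\Delta'}K\quad\text{for every set }O .
\]
\end{lemma}
\begin{proof}
Element $u$ increases $\sum_j\psi(T_j)$ by at least $\lfloor Mx_u\rfloor g_u$, which gives the first inequality. By submodularity, $g(O)$ is at least the average of $\psi(O\cup T_j)-\psi(T_j)$ over the final sets. Each element lies in at most a $1/K$ fraction of these sets. By Lemma~\ref{lem:sample}, the average of $\psi(O\cup T_j)$ is at least $(1-1/K)\psi(O)$. The average of $\psi(T_j)$ equals $\psi(\emptyset)+\Delta'/K$.
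\end{proof}

We now use \textsc{FractionalSplit} as an ascent step on measures. At an approximate stationary point, scaling up the measure gains as much as adding the optimum, up to a linear term.

\begin{lemma}[Stationary measure]\label{lem:stat}
Fix $\eta>0$, $C\ge1$, and finitely many pairs $(\theta_p,\lambda_p)$ with $\theta_p>0$ and $\lambda_p\ge0$. There are an integer $K$, depending only on these data, and a deterministic polynomial-time algorithm with the following property. It receives $x\in P$, a set $\N_0\subseteq\N$, and explicit random sets $X_p$ with $\Pr[u\in X_p]\le Cx_u$. It returns a measure $\mu$ on $2^{\N_0}$ of mass $K$ and load at most $x$, and a vector $g$ supported on $\N_0$ with $\|g\|_\infty=O(\Lambda)$. For every $o\in P$,
\[
\sum_p\lambda_p\Big(\E f(O\mid X_p\cup R_{\theta_p\mu})-\sum_T\mu(T)\,\E f(T\mid X_p\cup R_{\theta_p\mu})\Big)\le\ip g{o-x}+\eta\,\OPT ,
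\]
where $O=R(o)\cap\N_0$ and all random sets are independent.
\end{lemma}

The sum over $T$ is the derivative of $\E f(X_p\cup R_{\theta\mu})$ with respect to $\theta$ at $\theta_p$.

\begin{proof}
Put $\phi_p(S)=\E f(S\cup X_p)$. Consider any $\mu$ of mass $K$ and load at most $x$. Write $R_p=R_{\theta_p\mu}$, and let $N_p$ be its number of draws. Let $v_p(j)$ be the mean of $\phi_p$ on a union of $j$ draws from $\mu/K$. By~\eqref{eq:bound}, $v_p(j)=O(1+j/K)\OPT$. The Poisson identity $j\Pr[N_p=j]=\theta_pK\Pr[N_p=j-1]$ gives
\begin{align*}
\Delta:=\sum_p\lambda_p\sum_T\mu(T)\,\E\phi_p(T\mid R_p)
&=\sum_p\lambda_pK\,\E[v_p(N_p+1)-v_p(N_p)]\\
&=\sum_p\frac{\lambda_p}{\theta_p}\E[(N_p-\theta_pK)v_p(N_p)] .
\end{align*}
By the Cauchy--Schwarz inequality, $|\Delta|=O(\sqrt K)\OPT$, with a constant independent of $K$.

For a constant $L$, define
\[
\psi_\mu(S)=\sum_p\lambda_p\E[\phi_p(S\cup R_p);N_p\le L],
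\qquad
\Psi(\mu)=\sum_p\frac{\lambda_p}{\theta_p}\E[\phi_p(R_p);N_p\le L+1].
\]
The function $\psi_\mu$ is non-negative, submodular and computable in polynomial time. Start with $\mu$ concentrated on $\emptyset$. Repeat the following $\tau^{-2}$ times: run \textsc{FractionalSplit} on $\psi_\mu$ over $\N_0$ to get $(g,\mu')$, and replace $\mu$ by $(1-\tau)\mu+\tau\mu'$.

By the Poisson identity, the derivative of $\Psi$ at $\mu$ in direction $\mu'-\mu$ is the \emph{gap} $\sum_T(\mu'(T)-\mu(T))\psi_\mu(T)$. On the segment from $\mu$ to $\mu'$, the function $\Psi$ is a non-negative polynomial of degree at most $L+1$ with values $O(\OPT)$. Its second derivative is therefore $O_L(\OPT)$. Each step raises $\Psi$ by at least $\tau\cdot\text{gap}-O_L(\tau^2)\OPT$, so the smallest gap is at most $O_L(\tau)\OPT$. We return $\mu$ and $g$ from the iteration with the smallest gap.

Fix $K$ and $\gamma>0$. By~\eqref{eq:bound}, we can choose $L$ so that dropping the conditions $N_p\le L$ changes $\sum_T\mu(T)\psi_\mu(T\mid\emptyset)$ and $\E\psi_\mu(O\mid\emptyset)$ by at most $\gamma\OPT$ each. We then choose a constant $\tau$ and a polynomial $M$ so that the gap and $\|g\|_1/M$ are at most $\gamma\OPT$. Since $\mu$ and $\mu'$ have equal mass, $\Delta'\le\Delta+2\gamma\OPT$. Also $\E\psi_\mu(O)=O(\OPT)$. Lemma~\ref{lem:split} now gives
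\[
\ip gx\le\Delta+3\gamma\OPT,
\qquad
\ip go\ge\sum_p\lambda_p\E\phi_p(O\mid R_p)-\big(3\gamma+O(K^{-1/2})\big)\OPT .
\]
Take $K$ large and $\gamma$ small.
\end{proof}

\subsection{Large Coordinates}

When the coordinates are bounded away from $0$ and $1$, one small sample space works for all submodular functions. The Gaussian construction below is due to~\cite{AUV26}, and it is adapted to nested sets in~\cite{CGL27}. For $U\in(0,1)^{\N}$, write $U(z)=\{u:U_u\le z_u\}$. Let $\bar\phi$ denote the multilinear extension of $\phi$.

\begin{lemma}\label{lem:gauss}
For fixed $\eta>0$, one can construct in polynomial time an explicit random vector $U\in(0,1)^{\N}$ such that $|\E\phi(U(z))-\bar\phi(z)|\le\eta\max\phi$. This holds for every non-negative submodular $\phi$ and every $z$ with coordinates in $\{0,1\}\cup[\eta,1-\eta]$.
\end{lemma}
\begin{proof}
By restricting and scaling $\phi$, assume $z\in[\eta,1-\eta]^{\N}$ and $\max\phi\le1$. We use three facts.
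\begin{itemize}
\item By concavity along directions of one sign, $\bar\phi$ is $(4/\eta)$-Lipschitz in $\|\cdot\|_\infty$ on $[\eta/2,1-\eta/2]^{\N}$.
\item The Lov\'asz extension $\hat\phi(a)=\int_0^1\phi(\{u:a_u>r\})\,dr$ is convex. It is $2$-Lipschitz in $\|\cdot\|_\infty$, because along any maximal chain the positive marginals sum to at most $1$ and the negative ones to at least $-1$.
\item Let $X,X'$ be Gaussian vectors with equal one-dimensional marginals and $\operatorname{Cov}(X_u,X_v)\le\operatorname{Cov}(X'_u,X'_v)$ for all $u,v$. Then $\E\psi(X)\ge\E\psi(X')$ for every bounded measurable submodular $\psi$ on $\R^n$~\cite{MS00}.
\end{itemize}
Let $\gamma>0$ be small. Below, $o(1)$ tends to zero with $\gamma$, uniformly in $n$, $\phi$ and $z$.

Choose $v_u\in\{\pm d^{-1/2}\}^d$, for $u\in\N$, with pairwise inner products in $[-\gamma^2/2,\gamma^2/2]$. By Hoeffding's inequality, greedy exhaustive search succeeds for some $d=O_\gamma(\log 2n)$. Let $\Phi$ be the standard normal distribution function and $\xi$ a standard normal variable. For $Z\in\R^d$, put $U_u=\Phi(\ip{v_u}Z+\gamma\xi)$. The mean of $\phi(U(z))$ over $\xi$ is
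\[
\Psi(Z)=\hat\phi(a(Z)),\qquad a_u(Z)=\Phi\big((\Phi^{-1}(z_u)-\ip{v_u}Z)/\gamma\big).
\]
Suppose that $Z$ has independent $N(0,\sigma^2)$ coordinates with $1\le\sigma\le1+\gamma$. The variables $\ip{v_u}Z+\gamma\xi$ then have pairwise covariances in $[0,2\gamma^2]$. By the third fact, $\E\Psi(Z)$ lies between the means obtained when these covariances all equal $2\gamma^2$ and when they all equal $0$. In both cases the coordinates are independent given a common shift of order $\gamma$. The first fact gives $\E\Psi(Z)=\bar\phi(z)+o(1)$.

It remains to discretize. Let $Z^0$ be standard Gaussian. Obtain $Z^1$ by rounding each coordinate independently and without bias to an adjacent multiple of $\gamma^2$. Given $Z^0$ and $Z^1$, choose independent signs $s_j$ with mean $(Z^1_j-Z^0_j)/\gamma^2$. Put $Z^2_j=Z^0_j+\gamma^2\sqrt{\pi/2}\,s_j|\xi_j|$, with fresh standard normal $\xi_j$. Given $Z^0$ alone the signs are uniform, so $Z^2$ is Gaussian with $\sigma^2=1+\pi\gamma^4/2$.

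Given $Z^0,\dots,Z^i$, the coordinates of $Z^{i+1}-Z^i$ are independent, with mean zero and variance $O(\gamma^4)$. Hence every $a_u$ changes by $O(\gamma)$ in conditional mean. The second fact gives $\E\Psi(Z^{i+1})\ge\E\Psi(Z^i)-O(\gamma)$ for $i=0,1$. Therefore $\E\Psi(Z^1)=\bar\phi(z)+o(1)$.

With probability at least $1-\gamma$ we have $\|Z^1\|_1\le d/\gamma$. There are $2^{O_\gamma(d)}$ such lattice points, and we condition on them. Finally, replace $\xi$ by a finitely supported variable whose distribution function is within $\gamma$ of $\Phi$, and replace all values and probabilities by sufficiently close rationals. By the second fact, these changes cost $O(\gamma)$.
\end{proof}

\begin{corollary}\label{cor:blocks}
Fix $\eta>0$, and let $z$ take its values in a fixed finite subset of $[0,1)$. One can construct in polynomial time a measure $\nu$ of constant mass such that $\Pr[u\in R_\nu]\le z_u$ for all $u$, and $\E\phi(R_\nu)\ge\bar\phi(z)-\eta\max\phi$ for every non-negative submodular $\phi$.
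\end{corollary}
\begin{proof}
Define $a_u$ by $1-e^{-a_u}=(z_u-\gamma)^+$. Let $\nu$ be $K$ times the law of $U(a/K)$, where $U$ comes from Lemma~\ref{lem:gauss} with a sufficiently small accuracy $\eta'\le\gamma/K$. Applying that lemma to the indicator of $u$ shows that the load of $u$ is at most $a_u+\gamma$. The load is zero if $a_u=0$. This gives the first claim.

The value $\phi(T_1\cup\dots\cup T_N)$ is submodular in each $T_j$ separately. We may therefore replace the draws one at a time by copies of $R(a/K)$, at a total expected cost of at most $\gamma\max\phi$. The resulting mean is $\E\bar\phi(1-(1-a/K)^N)$, with $N$ Poisson of mean $K$. By the first fact above, it tends to $\bar\phi(z)$ uniformly as $\gamma\to0$ and $K\to\infty$.
\end{proof}

\subsection{A Comparison Inequality}

We now turn the definition of $\chi$ into an inequality with finitely many one-sided error terms. The method of smoothing, repairing and dualizing follows~\cite{CGL27}.

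Fix $k\ge1$ and a rational $q\in(0,1)^k$. A function $H(a,\theta,s,t)$ on $[0,1]\times[0,\Theta]\times[0,1]^k\times[0,1]^k$ is \emph{admissible} if it is smooth, DR, affine in $a$, and satisfies $0\le H\le1+\theta$. In the application, $\theta$ scales the small coordinates of $x$, and $a$ adds the part of the optimum on those coordinates. The variables $s_i$ and $t_i$ are the densities inside and outside the optimum in the $i$-th class of large coordinates.

Put $p^*=(1,0,\one,0)$. We identify $p=(\theta,w)$ with the \emph{diagonal} point $(0,\theta,w,w)$. For an integer $1/h$, let $\Gamma$ consist of the $p$ whose coordinates are multiples of $h$, with $0<\theta<\Theta$ and $0<w_i<1-h$. Let $\Gamma_0\subseteq\Gamma$ consist of those with $\theta\le1$ and $w\le q$. Write $p^i$ for $p$ with $w_i$ raised by $h$. The \emph{defects} of $H$ are the following numbers, for $p\in\Gamma$ and $1\le i\le k$:
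\begin{align*}
D^+_{i,p}&=(1-q_i)H_{s_i}(p^i)-q_iH_{t_i}(p), & D^0_p&=H_a(p)-H_\theta(p),\\
D^-_{i,p}&=q_iH_{t_i}(p^i)-(1-q_i)H_{s_i}(p), & D^*&=-H_a(0,\Theta,\one,\one).
\end{align*}

\begin{lemma}\label{lem:dual}
For all $k$, $q$ and $\eps$, there are $\Theta$, $h$ and multipliers $\lambda_D\ge0$ such that every admissible $H$ satisfies
\[
\chi H(p^*)\le\max_{p\in\Gamma_0}H(p)+\sum_D\lambda_D\,D(H)+O(\eps).
\]
The constant in $O(\eps)$ is absolute.
\end{lemma}
\begin{proof}
We will find $\Theta$, $h$ and $\eta>0$ such that
\begin{equation}\label{eq:claim}
\text{if all defects are at most }\eta,\text{ then }\ \chi H(p^*)\le\max_{\Gamma_0}H+O(\eps).
\end{equation}
This suffices. Since $H(p^*)\le1$, it shows that every $H$ satisfies the inequality of the lemma for some $\lambda\ge0$ with $\sum_D\lambda_D\le1/\eta$. The left side minus the right side is concave in $H$ and affine in $\lambda$. The admissible functions form a convex set, and these $\lambda$ form a compact convex set. The minimax theorem~\cite{Fan53} gives one $\lambda$ for all $H$.

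To prove~\eqref{eq:claim}, we build from $H$ a function to which~\eqref{eq:chi} applies. The constants $C,C',C''$ below depend only on $\eps$ and $q$. After them we choose $L$, and then $\Theta$, $h$ and $\eta$. Only $\kappa$ and $q_0$ depend on $H$. Write $z=(s,t)$.

\emph{Step 1: smoothing.} Let $\xi_0$ and $\xi=(\xi_1,\dots,\xi_k)$ be independent variables with smooth densities, supported in $(1-2\eps,1-\eps)$ and in $(q_i/2,q_i)$ respectively. For $0\le\theta\le2L$, put
\[
H^1(a,\theta,s,t)=\E H\big(\xi_0a,\ \xi_0(\theta+\eps),\ (1-\eps)s+\eps\xi,\ (1-\eps)t+\eps\xi\big)+\eps a+3\eps\theta .
\]
This function is non-negative and DR, and it has the form $A(\theta,z)+aB(\theta,z)$.

If the entries of $v$ have one sign and $p+v/\gamma$ is in the domain, with $\gamma\le1$, then concavity and non-negativity give $H(p+v)\ge(1-\gamma)H(p)$. Apply this twice starting at $p^*$, and once when rounding a diagonal point down to the grid. For small $h$ we get
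\begin{equation}\label{eq:H1}
H^1(p^*)\ge H(p^*)-3\eps,
\qquad
H^1(0,\theta,w,w)\le\max_{\Gamma_0}H+5\eps\quad(\theta\le1,\ w\le q).
\end{equation}

Concavity and non-negativity also give $H_\theta\ge-(1+\theta)/(\Theta-\theta)$. Hence $H^1_\theta\ge0$ for large $\Theta$. The gradient of $H$ is non-increasing and $D^*\le\eta$, so $-\eta\le H_a\le1$ everywhere. Thus $0\le B\le2$ for $\eta\le\eps$. Integration by parts in $\xi_0$ bounds $(\theta+\eps)|B_\theta|$. Integration by parts in $\xi_i$ bounds $|B_{s_i}+B_{t_i}|$, and both terms have the same sign. Therefore
\begin{equation}\label{eq:B}
|B_\theta|\le C/(\theta+\eps),\qquad |B_{s_i}|,\ |B_{t_i}|\le C .
\end{equation}

The diagonal of $H^1$ involves only diagonal points of $H$ in the box
\[
\Omega=[\eps/2,\,2L+1]\times\prod_i[\eps q_i/2,\ 1-\eps(1-q_i)] .
\]
For $p\in\Omega$, let $e(p)$ be the sum of $\partial H(p-h\one)-\partial H(p+h\one)$ over the partial derivatives in $\theta$, $s$ and $t$. Compare $p$ with the grid point below it. Since the gradient is non-increasing,
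\[
|(1-q_i)H_{s_i}(p)-q_iH_{t_i}(p)|\le\eta+e(p),\qquad H_a(p)-H_\theta(p)\le\eta+e(p).
\]
By concavity, these derivatives are bounded near $\Omega$ in terms of $\eps$, $q$ and $L$. In $\int_\Omega e$ the two terms cancel outside a strip of volume $O(h)$, so $\int_\Omega e=O(h)$. Smoothing integrates against a smooth kernel supported in $\Omega$. Hence the imbalances of $A$ in the pairs $1,\dots,k$ have $C^2$ norm $O(\eta+h)$ as functions of $(\theta,w)$. For small $\eta+h$, we also get $A_\theta-B\ge\eps$ on the diagonal.

\emph{Step 2: equalizing the slopes and freezing $\theta$.} Fix a smooth, concave, non-decreasing $\rho_1$ that is the identity on $[0,1]$ and constant on $[2,\infty)$. Put $\rho(\theta)=L\rho_1(\theta/L)$. Fix a smooth $m\ge0$ with $0\le m'\le1$ and $m(r)=r$ for $r\ge\eps$. Put $d=m(A_\theta-B)$ and $Z(a)=\kappa(1-e^{-a/\kappa})$. For all $\theta\ge0$, define
\[
G(a,\theta,z)=A(\rho(\theta),z)+\rho'(\theta)\big[aB(\rho(\theta),z)+Z(a)\,d(\rho(\theta),z)\big].
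\]
Then $G\ge0$ and $G(p^*)\ge H^1(p^*)$, and $G=H^1$ when $a=0$ and $\theta\le L$. For $\theta\ge2L$, the function $G$ depends only on $z$. On the diagonal, $G_a=\rho'A_\theta=G_\theta$.

The gradient of $B+d$ is $(1-m')\nabla B+m'\nabla A_\theta\le0$. Thus $B$ and $B+d$ are non-negative and non-increasing, and $d\ge0$. It follows that $G_a=\rho'[(1-Z')B+Z'(B+d)]$ is non-increasing in every variable.

For the other Hessian entries, note that $G=H^1(a\rho',\rho,z)+Z\rho'd$ with $0\le Z\le\kappa$. We use that $H^1$ is DR and $\rho''H^1_\theta\le0$. We also use~\eqref{eq:B}, and that $\rho''$ vanishes unless $\rho\ge L$. Entry by entry, up to terms that vanish as $\kappa\to0$,
\[
G_{zz}\le0,\qquad G_{\theta z}\le|\rho''||B_z|\le C'/L,\qquad G_{\theta\theta}\le|\rho'''|B+2|\rho''||B_\theta|\le C'/L^2 .
\]

\emph{Step 3: a new pair.} For a small rational $q_0>0$, introduce the pair $s_0=a$, $t_0=q_0\theta$. Put $\sigma=a+(1-q_0)\theta$ and $\omega=\sum_{i=1}^k(q_is_i+(1-q_i)t_i)$, and let
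\[
Q=C''(1-e^{-\sigma/L})(k+1-\omega)+\eps\big(2-(\omega/k)^2\big).
\]
This function depends only on the means $q_is_i+(1-q_i)t_i$ for $0\le i\le k$, so it has zero imbalance. It is at least $\eps$ and has negative Hessian entries. Choose $C''$ so that $Q_{\theta z}\le-2C'/L$ and $Q_{\theta\theta}\le-2C'/L^2$ for $\theta\le2L$. Then choose $L\ge1+C''(k+1)/\eps$, so that $Q\le3\eps$ when $\sigma\le1$.

There is now $\beta>0$, independent of $H$, with the following property for small $\kappa$. For $\theta\le2L$, all Hessian entries of $G+Q$ in the variables $(a,\theta,z)$ are at most $-\beta$. For $\theta\ge2L$, all entries are negative and the $zz$ entries are at most $-\beta$.

\emph{Step 4: repair.} Let $c_0,\dots,c_k$ be the imbalances of $G$ in the $k+1$ pairs, as functions of $(\theta,w)$. They are evaluated at $a=q_0\theta$, and $c_0=(1-q_0)G_a-G_\theta$. For $\theta\ge2L$, we have $c_0=0$ and the others do not depend on $\theta$. As $q_0\to0$, the function $c_0$ tends to zero in $C^2$, and the others tend to the imbalances of $A(\rho(\theta),z)$.

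So, for small $\eta+h$ and then small $q_0$, the repair term has $C^2$ norm below $\min\{\beta,\eps\}$ in the variables $(a,\theta,z)$. It depends only on $z$ for $\theta\ge2L$. Repairing $G+Q$ therefore gives a smooth positive $J$ with negative Hessian entries and zero imbalance. We have $J(\one,0)\ge H^1(p^*)$. The points on the right side of~\eqref{eq:chi} have $\theta\le1$, $a\le q_0$ and $w\le q$. There $J\le H^1(0,\theta,w,w)+4\eps$ for small $q_0$. Now~\eqref{eq:chi} and~\eqref{eq:H1} give~\eqref{eq:claim}.
\end{proof}

\subsection{Proof of the Main Result}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Let $q_i=(1-\eps)^i$ for $i\ge0$, and fix $k\ge1$ for now. Take $\Theta$, $h$ and $\lambda$ from Lemma~\ref{lem:dual}, applied to $(q_1,\dots,q_k)$ with accuracy $\eps q_k$. Let $\delta=\delta(k)<q_k$ be a sufficiently small positive constant. Define
\[
\N_0=\{u:x_u\le\delta\},\qquad \N_i=\{u:q_i<x_u\le q_{i-1}\}\quad(1\le i\le k),\qquad \N_+=\N_1\cup\dots\cup\N_k .
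\]
Put $r_u=1$ on $\N_0$, $r_u=q_i/x_u$ on $\N_i$, and $r_u=0$ elsewhere. Let $x'_u=r_ux_u$ and $o'_u=r_uo_u$. Thus $x'$ equals $q_i$ on $\N_i$. We identify $w\in[0,1]^k$ with the vector that equals $w_i$ on $\N_i$ and zero outside $\N_+$.

Let $U$ come from Lemma~\ref{lem:gauss}. Apply Lemma~\ref{lem:stat} to the points $p=(\theta,w)\in\Gamma$, with the multipliers of the defects $D^0_p$, with $X_p=U(w)$ and with $C=1/q_k$. This gives a measure $\mu$ of mass $K$ and a vector $g^0$.

We call an error \emph{negligible} if it is at most $\gamma\OPT$, for a constant $\gamma$ that we may choose after $\Theta$, $h$ and $\lambda$. The mass $K$ does not depend on $U$, so the accuracy of $U$ can be chosen after $K$.

\emph{The function $H$.} For the analysis, let $O=R(o')$ and $O_0=O\cap\N_0$. Let $H(a,\theta,s,t)=\E f(X)$, where $X$ is the union of three sets that are independent given $O$:
\begin{itemize}
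\item the set $O_0$ with probability $a$, and $\emptyset$ otherwise;
\item the set $R_{\theta\mu}$;
\item a set that independently contains each element of $\N_i\cap O$ with probability $s_i$, and each element of $\N_i\setminus O$ with probability $t_i$, for $1\le i\le k$.
\end{itemize}
Then $H(p^*)=\bar F(o')$. By~\eqref{eq:bound}, $H\le(1+\theta)V$ with $V=10\,\OPT/q_k$.

By submodularity, the only Hessian entries that can be positive are $H_{a\theta}$ and $H_{\theta\theta}$, which involve overlapping sets. For these we use
\[
f(T\mid X\cup T')-f(T\mid X)\le f(X)-f(X\cup(T\cap T')).
\]
Draw $T$ from $\mu/K$, and let $T'$ be either $O_0$ or a second draw. An element lies in a draw with probability at most $\delta/K$. Lemma~\ref{lem:sample} gives $H_{a\theta}\le\delta\max H$ and $H_{\theta\theta}\le\delta^2\max H$. Adding
\[
\delta(1+\Theta)V\big[(1-a)\theta+\theta(2\Theta-\theta)\big]
\]
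therefore makes $H$ a DR function. For small $\delta$, this changes the values and the defects negligibly, and the sum divided by $2V$ is admissible. Lemma~\ref{lem:dual} yields
\begin{equation}\label{eq:applied}
\chi\bar F(o')\le\max_{\Gamma_0}H+\sum_D\lambda_DD(H)+O(\eps)\OPT .
\end{equation}
We now bound each term by a quantity that is computed without knowing $o$.

\emph{Candidates.} For $(\theta,w)\in\Gamma_0$, let $\nu$ be given by Corollary~\ref{cor:blocks} for $w$. Add the vector of the measure $\theta\mu+\nu$ to $\mathcal L$. It has constant mass and marginals at most $x$. Condition on $R_{\theta\mu}$ and apply the corollary on the ground set $\N_+$. By~\eqref{eq:bound}, the value of this candidate is at least $H(\theta,w)$, up to a negligible error.

\emph{The defects $D^0_p$.} The left side of Lemma~\ref{lem:stat}, for the comparator $o'$, is $\sum_p\lambda_{D^0_p}D^0_p(H)$ with $U(w)$ in place of $R(w)$. By Lemma~\ref{lem:gauss} and~\eqref{eq:bound}, this replacement is negligible. So the sum is at most $\ip{g^0}{o'-x'}$, up to a negligible error.

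\emph{The defects $D^\pm_{i,p}$.} We take differences along a chain, as in~\cite{CGL27}. For $p=(\theta,w)$, the function $\hat H(z)=\E f(R_{\theta\mu}\cup U(z))$ is submodular on the lattice $[0,1]^{\N_+}$. To make it computable, restrict the expectation to outcomes in which $R_{\theta\mu}$ has at most a large constant number of draws. This preserves submodularity, and by~\eqref{eq:bound} it changes the values negligibly.

Starting from $w$, raise the coordinates in $\N_i$ by $h$, one at a time. Let $hd_u$ be the change of $\hat H$ when $u$ is raised, and put $d_u=0$ outside $\N_i$. For every $S\subseteq\N_i$, submodularity gives
\[
\hat H(w+h\one_{\N_i})-\hat H(w+h\one_{\N_i\setminus S})\le h\,d(S)\le\hat H(w+h\one_S)-\hat H(w).
\]
Take $S=\N_i\cap O$ and $S=\N_i\setminus O$, and average over $O$. By Lemma~\ref{lem:gauss} and the concavity of $H$ in $s_i$ and in $t_i$, up to negligible errors,
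\[
H_{s_i}(p^i)\le\ip d{o'}\le H_{s_i}(p),\qquad H_{t_i}(p^i)\le\ip d{\one-o'}\le H_{t_i}(p).
\]
Moreover, $(1-q_i)\ip d{o'}-q_i\ip d{\one-o'}=\ip d{o'-x'}$. Hence $D^\pm_{i,p}\le\pm\ip d{o'-x'}$, up to a negligible error.

\emph{The defect $D^*$.} Here $D^*=-\E\phi(O_0\mid\emptyset)$, where $\phi(S)=\E f(S\cup R_{\Theta\mu}\cup\N_+)$. We truncate this expectation in the same way. As in~\cite{AD26}, order $\N_0$ by non-increasing $x_u$, and let $d^*_u$ be the marginal of $u$ under $\phi$ with respect to its predecessors. Put $d^*_u=0$ outside $\N_0$. Submodularity gives $\E\phi(O_0\mid\emptyset)\ge\ip{d^*}{o'}$. The Lov\'asz extension of $\phi$ at $x|_{\N_0}$ equals $\phi(\emptyset)+\ip{d^*}{x'}$, and it is at least $(1-\delta)\phi(\emptyset)$. So $D^*\le-\ip{d^*}{o'-x'}$, up to a negligible error.

Combine these vectors with their multipliers, and multiply coordinate $u$ by $r_u$. By~\eqref{eq:applied}, the resulting vector $g$ satisfies
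\begin{equation}\label{eq:onek}
\chi\bar F(o')\le\max_{\mathcal L}F+\ip g{o-x}+O(\eps)\OPT .
\end{equation}

\emph{Averaging over $k$.} We have ignored the elements with $\delta(k)<x_u\le q_k$. As in~\cite{CGL27}, we average over disjoint ranges. Choose $k_1<\dots<k_{1/\eps}$ with $q_{k_{j+1}}\le\delta(k_j)$. Return the union of their lists and the average of their vectors $g$. For a uniformly random $j$, we have $\E r_u\ge1-2\eps$ for every $u$. Thus $R(o')$ arises from $R(o)$ by deleting an independent random set with marginals at most $2\eps$. By Lemma~\ref{lem:sample}, the average of $\bar F(o')$ is at least $(1-2\eps)\bar F(o)$. Averaging~\eqref{eq:onek} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
We may assume $\Lambda>0$. In Algorithm~\ref{alg:main}, the condition on $x^{j+1}$ bounds the Frank--Wolfe gap for minimizing $\frac12\|\cdot-z\|_2^2$ over $P$. It is met after $O(nm)$ linear optimizations~\cite{Jag13}. For an optimal $o$, it implies
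\[
\|o-x^{j+1}\|_2^2\le\|o-z\|_2^2+\frac2m\le\|o-x^j\|_2^2-\frac{2\ip{g^j}{o-x^j}}{G\sqrt m}+\frac3m .
\]
Summing shows that $\ip{g^j}{o-x^j}\le(n+3)G/(2\sqrt m)$ for some $j$. This is at most $\eps\OPT$ for a polynomial $m$. Proposition~\ref{prop:compare} and Lemma~\ref{lem:trunc} give the first claim, after rescaling $\eps$.

For monotone $f$, we use a simpler comparison. Put $r=1/\eps$ and $h=b/r$. Apply Lemma~\ref{lem:stat} with $\eta=\eps$, $\N_0=\N$, $X_p=\emptyset$, $\theta_p=ph$ and $\lambda_p=h(1+h)^{p-1-r}$, for $p=1,\dots,r$. The function $H(\theta)=\E f(R_{\theta\mu})$ is concave, and $\E f(O\mid R_{\theta\mu})\ge\bar F(o)-H(\theta)$. By telescoping,
\[
\sum_p\lambda_p\big(H(\theta_p)+H'(\theta_p)\big)\le\sum_p\lambda_p\Big(H(\theta_p)+\frac{H(\theta_p)-H(\theta_p-h)}h\Big)\le H(b).
\]
Also $\sum_p\lambda_p=1-(1+h)^{-r}\ge1-e^{-b}-\eps$. Therefore
\[
(1-e^{-b})\bar F(o)\le H(b)+\ip g{o-x}+2\eps\OPT .
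\]
The single candidate $b\mu$ has marginals at most $bx$, and the same ascent applies.
\end{proof}

\section{Contention Resolution}\label{sec:crs}

In this section we round an arbitrary vector $y$ of mass at most a constant $K$. Let $x=\Mar(y)$ and $V=V(x)$, and delete the elements with $x_u=0$. We access the scheme through pessimistic estimators in the sense of Raghavan~\cite{Rag88}.

\begin{definition}\label{def:est}
A \emph{$c$-estimator} for $x$ consists of functions $\psi_u:[0,1]^{\N}\to[0,1]$ such that:
\begin{enumerate}
\item[(i)] $\psi_u(z)$ is non-increasing and does not depend on $z_u$, and $\psi_u(x)\ge c$;
\item[(ii)] rounding any one coordinate of $z$ to $\{0,1\}$ without bias does not decrease the mean of $\psi_u$;
\item[(iii)] for all $R\subseteq\N$ and $w\ge0$, some $I\subseteq R$ in $\I$ has $w(I)\ge\sum_{u\in R}w_u\psi_u(\one_R)$.
\end{enumerate}
It is \emph{efficient} if $\psi_u$ and $I$ can be computed in deterministic polynomial time. A $(b,c)$-balanced scheme \emph{has an efficient estimator} if such functions can be computed from each $x\in bP$.
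\end{definition}

Every monotone $(b,c)$-balanced scheme gives a $c$-estimator for each $x\in bP$, namely $\psi_u(z)=\Pr[u\in\pi_x(R(z)\cup\{u\})]$. Using it requires no value queries.

\begin{theorem}\label{thm:round}
Given $y$, a $c$-estimator for $x$, and a fixed $\eps>0$, Algorithm~\ref{alg:round} returns $S\in\I$ with
\[
f(S)\ge c\,F(y)-O(\eps)V .
\]
It is deterministic. Its numbers of value queries, estimator calls and other operations are polynomial in $n$ and the support size of $y$.
\end{theorem}

\begin{algorithm}[H]
\caption{\textsc{Rounding}$(f,y,\psi,\eps)$}\label{alg:round}
Construct the explicit distribution of pairs $(R,Q)$ described in Section~\ref{sec:space}\;
\For{\rm each outcome $(R,Q)$}{
$w_u\gets f(u\mid(R\cup Q)_{<u})^+$ for all $u$\;
Take $I\subseteq R$ from Definition~\ref{def:est}(iii), and delete its elements with $w_u=0$\;
}
\Return the best set $I$ found\;
\end{algorithm}

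Since $I_{<u}\subseteq(R\cup Q)_{<u}$, submodularity shows that in every outcome
\begin{equation}\label{eq:I}
f(I)\ge f(\emptyset)+\sum_{u\in R}w_u\psi_u(\one_R).
\end{equation}

\subsection{An Adaptive Sample Space}\label{sec:space}

\paragraph{The Ideal Experiment.}
Put $\kappa=\eps^{-4}$, $\eta=\eps/\kappa$ and $m=\kappa/\eta$. Choose $\rho_u$ so that
\[
(1-3\eps)x_u\le1-(1-\rho_u)^{(1+\eps)\kappa}\le(1-2\eps)x_u .
\]
The experiment has $m+1$ independent \emph{factors}. Factor $0$ is the set $Q=R(\eps x)$. Each other factor is \emph{active} with probability $\eta$, in which case it holds a copy of $R(\rho)$. Otherwise it is in the state $\bot$ and holds the empty set.

Let $R$ be the union of the sets in factors $1,\dots,m$, and let $A=R\cup Q$. Let $N$ be the number of active factors, and let $\Ev$ be the event $|N-\kappa|\le\eps\kappa$. By Chebyshev's inequality, $\Pr[\Ev]\ge1-\eps^2$. Given $N$, element $u$ lies in $R$ with probability $r_u=1-(1-\rho_u)^N$. It lies in $A$ with probability $p_u=1-(1-r_u)(1-\eps x_u)$. Since $r_u$ is concave in $N$,
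\begin{equation}\label{eq:rp}
r_u\ge(1-5\eps)x_u\quad\text{and}\quad r_u\le p_u\le(1-\eps)x_u\qquad\text{on }\Ev .
\end{equation}

\paragraph{Tests.}
The \emph{history at time $t$} records which factors are active and which of the elements $1,\dots,t$ each factor holds. A \emph{test} is a sequence $Z_0,\dots,Z_n$ that is a submartingale in the ideal experiment, where $Z_t$ is a function of the history at time $t$. The next lemma uses support reduction, as in~\cite{KM94,BF16}, but keeps the factors independent.

\begin{lemma}\label{lem:space}
Given polynomially many tests, one can construct explicit independent factors, with the same activity probabilities, under which $\E Z_n$ is at least the ideal mean of $Z_0$ for every test. This takes polynomially many operations and evaluations of the tests.
\end{lemma}
\begin{proof}
Start with the ideal distribution of the history at time $0$. To pass from time $t-1$ to time $t$, extend each factor independently, as in the ideal experiment. This at most doubles each support, and it gives $\E Z_t\ge\E Z_{t-1}$.

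Now treat the factors one at a time. With the others fixed, the means $\E Z_t$ and the activity probability are linear in the distribution of the current factor. By Carath\'eodory's theorem, Gaussian elimination reduces its support to at most two more points than there are tests, and preserves all these quantities. There are constantly many factors, so every mean can be computed by enumeration.
\end{proof}

Let $L=\lceil K/\eps\rceil$. For a set $Y$, put $d_u(Y)=f(u\mid A_{<u}\cup Y_{>u})$, so that $w_u=d_u(\emptyset)^+$. Let $z^t$ be the vector that equals $\one_R$ on the first $t$ coordinates and $r$ on the others. Put $h_u=\psi_u(z^{u-1})$. We enforce the following conditions for every $u$, and for every union $Y$ of at most $2L$ sets in the support of $y$:
\begin{align}
\E[(\one_{u\in A}-p_u)Z;\Ev]&=0 &&\text{for }Z\in\{1,\ d_u(Y),\ d_u(Y)^-\},\label{eq:T1}\\
\E[(\one_{u\in Q}-\eps x_u)Z]&=0 &&\text{for }Z\in\{1,\ f(u\mid Q_{<u})^+\},\label{eq:T2}\\
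\E h_u&\ge c-\eps^2,\label{eq:T3}\\
\E[\one_{u\in R}\,w_u\psi_u(\one_R)]&\ge\E[r_uw_uh_u].\label{eq:T4}
\end{align}

Each variable in~\eqref{eq:T1} and~\eqref{eq:T2} is determined at time $u$ and has conditional mean zero at time $u-1$. So it and its negative give tests, if we set them to zero before time $u$.

For~\eqref{eq:T3}, use $Z_t=\psi_u(z^{\min\{t,u-1\}})$. This is a test by Definition~\ref{def:est}(ii), and $Z_0\ge c$ on $\Ev$. For~\eqref{eq:T4}, use $Z_t=0$ for $t<u$ and $Z_t=w_u(\one_{u\in R}\psi_u(z^t)-r_uh_u)$ for $t\ge u$. The step at time $u$ has mean zero because $\psi_u(z^u)=h_u$. The later steps are covered by Definition~\ref{def:est}(ii).

From now on, the factors have the distribution given by Lemma~\ref{lem:space}. The law of $N$ is unchanged.

\subsection{Analysis of the Rounding}

Let $\mathcal W=\sum_ux_u\E w_u$, and let $\ell$ be given by Lemma~\ref{lem:maj}. We first show that the weights carry the value of $y$. We then show that the scheme keeps a $c$ fraction of them.

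\begin{lemma}\label{lem:value}
$f(\emptyset)+\mathcal W\ge F(y)-O(\eps)V$.
\end{lemma}
\begin{proof}
Draw the family $\J$ and its union $Y$ according to $y$, independently of the factors. Write $d_u=d_u(Y)$. Changing $A$ into $Y$ one element at a time, from $n$ down to $1$, gives
\[
f(Y)=f(\emptyset)+\sum_u\big[\one_{u\in A}\,d_u(\emptyset)+(\one_{u\in Y}-\one_{u\in A})\,d_u\big].
\]
Take expectations on the intersection of $\Ev$ with $\mathcal G=\{|\J|\le2L\}$. By~\eqref{eq:T1}, we may replace $\one_{u\in A}$ by $p_u$. Hence
\begin{equation}\label{eq:tele}
\Pr[\Ev]\,\E[f(Y);\mathcal G]\le f(\emptyset)+\sum_u\E\Big[p_uw_u+\E_{\J}[(\one_{u\in Y}-p_u)d_u;\mathcal G]\,;\,\Ev\Big].
\end{equation}
By Lemma~\ref{lem:trunc} and $F(y)\le V$, the left side is at least $F(y)-O(\eps)V$. Fix an outcome of the factors in $\Ev$, and split $d_u=d_u^+-d_u^-$.

The function $d_u^+\one_{\mathcal G}$ is non-increasing in $\J$, and $\one_{u\in Y}$ is non-decreasing. By Harris's inequality~\cite{Har60}, their covariance is non-positive. Since $d_u^+\le w_u$,
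\[
\E_{\J}[(\one_{u\in Y}-p_u)d_u^+;\mathcal G]\le(x_u-p_u)w_u .
\]

For the negative part, condition on the subfamily $\J_0\subseteq\J$ of sets that avoid $u$. Let $D$ be the value of $d_u^-$ at $\J=\J_0$, so that $d_u^-\ge D$. Suppose $|\J_0|\le L$. By Lemma~\ref{lem:trunc}, with probability at least $(1-\eps)x_u$ the number of members of $\J$ that contain $u$ is between $1$ and $L$. In that case $\mathcal G$ holds. By~\eqref{eq:rp}, the conditional mean of $(p_u-\one_{u\in Y})d_u^-\one_{\mathcal G}$ is therefore at most
\[
p_u(1-x_u)D-(1-p_u)(1-\eps)x_uD\le0 .
\]
Only the case $|\J_0|>L$ remains. Using~\eqref{eq:T1} again, the total contribution of the negative parts to~\eqref{eq:tele} is at most
\begin{equation}\label{eq:neg}
\E\Big[\sum_{u\in A\setminus Y}d_u^-\,;\ \Ev,\ L<|\J|\le2L\Big].
\end{equation}

Let $Z=\{u\in A\setminus Y:d_u<0\}$ and $B=(A\cup Y)\setminus Z$. For $u\in Z$, submodularity gives $d_u\ge f(u\mid B\cup Z_{<u})$. So the sum in~\eqref{eq:neg} is at most
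\[
f(B)-f(B\cup Z)\le2V+\ell(A)+\ell(Y).
\]
By~\eqref{eq:T1} and~\eqref{eq:rp}, $\E[\ell(A);\Ev]\le4V$. Lemma~\ref{lem:trunc} now bounds~\eqref{eq:neg} by $10\eps V$. The right side of~\eqref{eq:tele} is thus at most $f(\emptyset)+\mathcal W+10\eps V$.
\end{proof}

The next inequality replaces FKG. It assumes nothing about the sets held by the active factors.

\begin{lemma}\label{lem:fkg}
Let $X_1,\dots,X_m$ be independent, each equal to $\bot$ with probability $1-\eta$. Let $w\ge0$ and $h\in[0,1]$ be functions of them that do not decrease when any $X_j$ is changed to $\bot$. Then
\[
\E[wh]\ge\Big(\E h-\frac{m\eta^2}{1-\eta}\Big)\E w .
\]
\end{lemma}
\begin{proof}
Let $w^j$ and $h^j$ be the conditional means given $X_1,\dots,X_j$. Condition on $X_1,\dots,X_{j-1}$, and put $\alpha=w^j(\bot)-w^j(X_j)$ and $\beta=h^j(\bot)-h^j(X_j)$. Both are non-negative and vanish when $X_j=\bot$. So the conditional covariance of $w^j$ and $h^j$ is
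\[
\E[\alpha\beta]-\E\alpha\,\E\beta\ge-\eta^2w^j(\bot)\ge-\frac{\eta^2}{1-\eta}\,w^{j-1}.
\]
The covariance of $w$ and $h$ is the sum over $j$ of the means of these conditional covariances.
\end{proof}

\begin{lemma}\label{lem:keep}
$\E\sum_{u\in R}w_u\psi_u(\one_R)\ge(c-8\eps)\mathcal W-6\eps V$.
\end{lemma}
\begin{proof}
Let $\tilde w_u$ be the mean of $w_u$ over $Q$. Making a factor inactive shrinks $R$ and lowers $N$, so it decreases neither $\tilde w_u$ nor $h_u$. Since $m\eta^2=\eps$, Lemma~\ref{lem:fkg} and~\eqref{eq:T3} give $\E[\tilde w_uh_u]\ge(c-3\eps)\E w_u$.

The purpose of $Q$ is to bound the weights outside $\Ev$. We always have $\tilde w_u\le\bar w_u:=\E f(u\mid Q_{<u})^+$. By~\eqref{eq:T2}, submodularity and Lemma~\ref{lem:maj},
\[
\eps\sum_ux_u\bar w_u=\E\sum_{u\in Q}f(u\mid Q_{<u})^+\le\E\max_{S\subseteq Q}f(S)\le6V .
\]
Neither $r_u$ nor $h_u$ depends on $Q$. So~\eqref{eq:T4} and~\eqref{eq:rp} give
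\[
\E[\one_{u\in R}\,w_u\psi_u(\one_R)]\ge(1-5\eps)x_u\E[\tilde w_uh_u;\Ev]\ge(c-8\eps)x_u\E w_u-\eps^2x_u\bar w_u .
\]
Summing over $u$ proves the lemma.
\end{proof}

\subsection{Proof of the Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
There are polynomially many tests, and each is evaluated with $O(1)$ value queries and estimator calls. Lemma~\ref{lem:space} gives the complexity bound. If $c<8\eps$, the value bound is trivial because $F(y)\le V$. Otherwise, \eqref{eq:I} and Lemmas~\ref{lem:keep} and~\ref{lem:value} show that the best outcome satisfies
\[
f(S)\ge(c-8\eps)\big(f(\emptyset)+\mathcal W\big)-6\eps V\ge cF(y)-O(\eps)V .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crs}]
Let $\OPT_b=\max_{bP}\bar F$. By concavity and non-negativity, $\OPT_b\ge b\,\OPT$. Apply Theorem~\ref{thm:opt} to $bP$, and round the result by Theorem~\ref{thm:round}. Since $V(x)\le\OPT_b$, we get $f(S)\ge(c\chi-O(\eps))\OPT_b$. For monotone $f$, use the second part of Theorem~\ref{thm:opt} instead. In both cases, rescale $\eps$.
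\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pack}]
Let $P=\{x\in[0,1]^{\N}:Mx\le\one\}$. We use the alteration of~\cite{BKNS12}. A row $i$ with $M_{iu}>0$ \emph{rejects} $u\in R$ if the entries $M_{iv}\ge M_{iu}$ with $v\in R$ sum to more than $1$. The elements that no row rejects form a feasible set, as one sees from the smallest positive kept entry in each row.

Suppose that $B_{iu}(z)$ is a multilinear polynomial with non-negative coefficients that does not involve $z_u$. Suppose also that $B_{iu}(\one_R)\ge1$ whenever row $i$ rejects $u$. Then
\[
\psi_u=\Big(1-\sum_{i:M_{iu}>0}B_{iu}\Big)^+
\]
is a $c$-estimator with $c=1-k\max_{i,u}B_{iu}(x)$. Condition (ii) follows from Jensen's inequality.

(a) We may decrease $W$ to the stated integer. Take $b=1-\eps$ and
\[
B_{iu}(z)=(1+\eps)^{1-W}\prod_{v\ne u}(1+\eps WM_{iv}z_v).
\]
On rejection, the other entries sum to more than $1-1/W$. Since $1+\eps a\ge(1+\eps)^a$ on $[0,1]$, we get $B_{iu}\ge1$. For $x\in bP$, we have $B_{iu}(x)\le(1+\eps)^{1-W}e^{\eps bW}\le2e^{-\eps^2W/2}\le\eps/k$. Thus $c\ge1-\eps$.

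(b) Let $r=\min\{\lfloor W\rfloor,\lceil\log_22k\rceil\}$. Following~\cite{SSS95}, let $e_r$ be the $r$-th elementary symmetric polynomial in the numbers $M_{iv}z_v$ with $v\ne u$. Take $B_{iu}=2r^{r+1}e_r$.

On rejection, put $\alpha=M_{iu}$ and consider the other entries of $R$ that lie in $[\alpha,1/r]$. They sum to more than $1-\alpha$. After any $j\le r-2$ of them are removed, the rest sum to at least $(r-1-j)/r$. After $r-1$ are removed, the rest sum to more than $1/r-\alpha\ge0$. They then also sum to at least $\alpha$, and hence to at least $1/(2r)$. Summing over ordered $r$-tuples gives $r!\,e_r\ge(r-1)!/(2r^r)$, that is, $B_{iu}\ge1$.

For $x\in bP$, we have $B_{iu}(x)\le2r^{r+1}b^r/r!\le(2eb)^r$. So any $b\le(2k)^{-1/r}/(2e)$ gives $c\ge1/2$.

Both estimators are efficient, so Theorem~\ref{thm:crs} applies.
\end{proof}

\section{Conclusion}\label{sec:con}

Random value queries are not needed to solve the multilinear relaxation optimally over a solvable down-closed polytope. Nor are they needed to round with a monotone contention resolution scheme. In both steps, it is enough to bound the mass of an EME vector rather than its support.

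Two limitations remain. First, the degree of our polynomial bounds grows very quickly with $1/\eps$, and we do not know whether $O_\eps(n^C)$ queries suffice for an absolute constant $C$. Second, for a scheme without a known efficient estimator, Theorem~\ref{thm:crs} bounds only the number of value queries. This includes the optimal scheme of~\cite{CVZ14} for a matroid given by an independence oracle. Efficient estimators for such schemes would give deterministic polynomial time in those cases as well.

\end{document}
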